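# The Optimal Nash Error of Decentralized Strategies in Target-Based Ranking Games with Any Number of Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target-based ranking game of Foguen Tchuendom, Firoozi and Breton, $N$ homogeneous agents with Gaussian initial states steer towards the sample $\alpha$-quantile of their terminal states. For large $N$, we determine the smallest Nash error that decentralized strategies can achieve against fully informed deviations, up to constants independent of $N$ and $\alpha$. Let $k$ be the rank of the quantile, counted from the nearer end of the ranking. The optimal error has order $(\log N)^2/N$ for $k\le\log N$. It rises to a worst case of order $(N\log N)^{-2/3}$ at $k\approx N^{2/3}(\log N)^{-4/3}$, and has order $1/(k\log^2(eN/k))$ beyond that point. Below that point, mean-field strategies can be far from optimal: with a single winner their error is at least of order $(\log N)^{-2}$, however their target is tuned. The optimal order is attained there by a small modification that pins the sample quantile. The matching lower bound covers all decentralized profiles, including asymmetric and path-dependent ones.

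## 1. Introduction

Mean-field games (MFGs) [2, 3] produce approximate Nash equilibria of large games in which each agent observes only its own state. The quality of such a profile is measured by its Nash error, the largest gain available from a unilateral deviation.

Foguen Tchuendom, Firoozi and Breton [1] use this approach for a competition whose cutoff is the sample $\alpha$-quantile of the terminal states. For their target-based formulation and fixed $\alpha$, they bound the Nash error of the mean-field strategies by
$$
\mathcal O\left(\frac{\sqrt{\alpha(1-\alpha)}}{\sqrt N\,p(T,\bar q^\alpha_T)}\right),\tag{1.1}
$$
where $p(T,\bar q_T^\alpha)$ is the limiting density at the cutoff. Their application is the selection of start-ups by an investor, who may want only a handful of winners. With $k$ winners, the expression in (1.1) has order $(k\log(eN/k))^{-1/2}$, which barely decreases with $N$. We ask what the best possible function of $N$ and $\alpha$ is, when both the estimate and the strategies may be improved.

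For linear-quadratic games coupled through the mean, Huang and Yang [4] construct decentralized $\mathcal O(1/N)$-Nash equilibria. For ranking games, upper bounds are proved in [5, 6, 7], with a fixed reward function or a fixed proportion of winners. Nutz and Zhang [8] show that the mean-field strategy of a stopping contest is not approximately Nash when the reward is discontinuous. Distributed and fully informed play are compared in [9, 10]. The extreme states of a Nash system are studied in [11], where they are an output of the game and not its coupling. To our knowledge, these works do not determine the best decentralized error when the proportion of winners varies with $N$.

We prove three results for the target-based game. Put $k_*=N^{2/3}(\log N)^{-4/3}$ and, for $1\le k\le (N+1)/2$,
$$
\rho(N,k)=\begin{cases}
\dfrac{(\log N)^2}{N}, & k\le\log N,\\[2mm]
\dfrac{\sqrt k}{N}\,\log^{3/2}\dfrac{ek_*}{k}, & \log N<k\le k_*,\\[2mm]
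\dfrac{1}{k\log^2(eN/k)}, & k>k_*.
\end{cases}\tag{1.2}
$$

- We find the order of the Nash error of the mean-field feedback for every target and every quantile level. With the best target it is $1/(k\log^2(eN/k))$ (Theorem 5.1).
- We construct symmetric decentralized strategies with error $\mathcal O(\rho(N,k))$ (Theorem 5.2). For a single winner, this replaces $(\log N)^{-2}$ by $(\log N)^2/N$.
- We show that every decentralized profile has error at least a constant times $\rho(N,k)$ (Theorem 5.3). The best rate valid uniformly in $\alpha$ is therefore $(N\log N)^{-2/3}$ (Corollary 5.4).

The exponent $2/3$ has a simple origin. A deviating agent profits by watching the others and forecasting the cutoff, which is worth about $1/k$, ignoring logarithms. Only about $\sqrt k$ agents finish within the range over which the cutoff fluctuates. If they all steer to nearly the same point, little is left to forecast, and each agent pays about $\sqrt k/N$ in expectation. The two costs balance at $k\approx N^{2/3}$.

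Several tools are borrowed. We use the entropy-minimizing drift of Föllmer [13], as presented by Lehec [14], and the tensorization of maximal correlation [15]. The variance of Gaussian order statistics is studied in [12]. Our forecast variance is smaller by a logarithmic factor, because extremes are sensitive to noise, a phenomenon discussed in [16].

Section 2 presents the model and Section 3 reduces the Nash error to a forecasting problem. Section 4 estimates the forecast variance. Section 5 proves the main results, and Section 6 discusses their scope.

## 2. Ranking Quantilized Games

### 2.1. $N$-Player Game Model

As in [1], agent $i\in\{1,\dots,N\}$ has dynamics and cost
$$
dx^i_t=(\gamma_t+bu^i_t)\,dt+\sigma\,dw^i_t,\qquad x_0^i=\xi^i,
$$
$$
J_i(u)=\mathbb E\left[\int_0^T\frac r2(u^i_t)^2dt+\frac\lambda2(x^i_T-q)^2\right].
$$
Here $b,r,\lambda,\sigma,T>0$, and $\gamma$ is deterministic and integrable. The initial states $\xi^i\sim\mathcal N(m_0,\nu^2)$ and the Wiener processes $w^i$ are mutually independent. The cutoff $q$ is the $\lceil\alpha N\rceil$-th smallest terminal state, where $\alpha\in(0,1)$.

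Let $\mathcal F^i$ be the augmented filtration of $(\xi^i,w^i)$, and let $\mathcal F$ be the filtration of all agents together. The admissible set $\mathcal U^{[N]}$ consists of the $\mathcal F$-progressive processes $h$ with $\|h\|^2:=\mathbb E\int_0^Th_t^2dt<\infty$. An admissible profile is *decentralized* if each $u^i$ is $\mathcal F^i$-progressive. It may depend on $N$ and $\alpha$, and it need not be symmetric. Define
$$
\epsilon(u)=\max_i\Big[J_i(u)-\inf_{\hat u\in\mathcal U^{[N]}}J_i(\hat u,u^{-i})\Big],\qquad 
\epsilon^*(N,\alpha)=\inf_{u\text{ decentralized}}\epsilon(u).
$$
Thus $\epsilon(u)$ is the quantity bounded in (1.1).

### 2.2. Limiting Model

Set
$$
\beta=\frac{b^2\lambda}{r},\qquad \kappa_t=1+\beta(T-t),\qquad \Gamma_t=\int_t^T\gamma_s\,ds,\qquad v=\frac{\nu^2}{\kappa_0^2}+\frac{\sigma^2T}{\kappa_0}.
$$
If $q$ is replaced by a deterministic target $\theta$, the optimal feedback is
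$$
bu^i_t=-\beta\,(x^i_t+\Gamma_t-\theta)/\kappa_t.
$$
We denote this profile by $u^\theta$. Its terminal states are Gaussian with variance $v$. The equilibrium of [1, Theorem 3.1] corresponds to $\theta=m_0+\Gamma_0+\kappa_0\sqrt v\,\mathcal X_\alpha$, where $\mathcal X_\alpha$ is the standard normal $\alpha$-quantile.

### 2.3. Conventions

Let $k=\min\{\lceil\alpha N\rceil,\,N+1-\lceil\alpha N\rceil\}$. For $\alpha>1/2$ this is the number of winners. After reflecting the states if necessary, we assume in all proofs that $q$ is the $k$-th largest state.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(b,r,\lambda,\sigma,\nu,T)$. **Throughout, $N\ge N_0$, where $N_0$ depends only on these parameters.** All $o(\cdot)$ terms are uniform in $k$ over the range considered.

Write $L=\log(eN/k)$, $\ell=\log(ek_*/k)$ and $\rho=\rho(N,k)$. Since $k_*^{3/2}=N/(\log N)^2$,
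$$
\rho\asymp\frac{(\sqrt{k\ell}+\ell)\ell}{N}\quad\text{and}\quad\frac1{kL^2}\asymp e^{3\ell/2}\frac{\sqrt k}{N}\qquad\text{for }k\le k_*,\tag{2.1}
$$
$$
\rho=\frac1{kL^2}\lesssim\frac{\sqrt k}{N}\qquad\text{for }k>k_*.\tag{2.2}
$$

## 3. Reduction to a Forecasting Problem

Fix $\theta\in\mathbb R$ and a decentralized profile $u$. Define
$$
\zeta^i_t=(x^i_t+\Gamma_t-\theta)/\kappa_t,\qquad a^i_t=bu^i_t+\beta\zeta^i_t .
$$
The *correction* $a^i$ is the departure from the mean-field feedback. We have $d\zeta^i_t=(a^i_tdt+\sigma dw^i_t)/\kappa_t$ and $\zeta^i_T=x^i_T-\theta$. Hence
$$
Y^i_t:=\frac{\zeta^i_t-\mathbb E\zeta^i_0}{\sqrt v}=B^i_t+\int_0^t\frac{a^i_s\,ds}{\sqrt v\,\kappa_s},\qquad 
B^i_t:=\frac1{\sqrt v}\left(\frac{\xi^i-m_0}{\kappa_0}+\int_0^t\frac{\sigma\,dw^i_s}{\kappa_s}\right).\tag{3.1}
$$
The $B^i$ are independent copies of a centered Gaussian process $B$ with independent increments. Its variance $\tau_t$ satisfies $\tau_T=1$ and $1-\tau_t\asymp T-t$.

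Let $Q$ be the $k$-th largest of the $Y^i_T$. Define the *forecast variance* $V$ by
$$
M_t=\mathbb E[Q\mid\mathcal F_t]-\mathbb EQ,\qquad V=\|M\|^2 .
$$
The bias of the target is
$$
\Delta:=\mathbb Eq-\theta=\sqrt v\,\mathbb EQ+(m_0+\Gamma_0-\theta)/\kappa_0.\tag{3.2}
$$

Every decentralized profile can be represented with $\Delta=0$, by taking $\theta=\mathbb Eq$. Conversely, any square-integrable $\mathcal F^i$-progressive corrections $a^i$ come from a profile with $\Delta=0$. Indeed, (3.1) determines $Q$ without reference to $\theta$. We then solve $\Delta=0$ for $\theta$, integrate the equation for $\zeta^i$, and set $bu^i=a^i-\beta\zeta^i$.

**Proposition 3.1.** *If $\Delta=0$, then $\epsilon(u)\asymp\max_i\|a^i\|^2+V$. If all corrections vanish, then $\epsilon(u)\asymp V+\Delta^2$.*

*Proof.* *(i) Gradient of the cost.* Fix the other agents. Then $q$ is the projection of $x^i_T$ onto the interval between their $k$-th and $(k-1)$-th largest states, the latter being $+\infty$ if $k=1$. So $\frac12(x^i_T-q)^2$ is convex in $x^i_T$, with $1$-Lipschitz derivative $x^i_T-q$.

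Put $R^i_t=bu^i_t+\beta\,\mathbb E[x^i_T-q\mid\mathcal F_t]$. For every $h\in\mathcal U^{[N]}$ it follows that
$$
\frac12\|h\|^2\le\frac\beta\lambda\Big[J_i(u^i+h/b,u^{-i})-J_i(u)\Big]-\langle R^i,h\rangle\le\frac{\kappa_0}2\|h\|^2 .
$$
Minimizing over $h$ gives $\epsilon(u)\asymp R^2$, where $R=\max_i\|R^i\|$.

*(ii) Private and common parts.* We have
$$
R^i=D^i-\beta(\sqrt v\,M+\Delta),\qquad D^i_t=a^i_t+\beta\,\mathbb E\left[\int_t^T\frac{a^i_s}{\kappa_s}ds\,\Big|\,\mathcal F^i_t\right].\tag{3.3}
$$
This proves the second claim. Clearly $\|D^i\|\lesssim\|a^i\|$. Also,
$$
\|a^i_t\|_{L^2}\le\|D^i_t\|_{L^2}+\beta\int_t^T\|a^i_s\|_{L^2}\,ds,
$$
so Gronwall's inequality gives $\|a^i\|\lesssim\|D^i\|$.

Now let $\Delta=0$ and $D=\max_i\|D^i\|$. Average (3.3) over $i$ and subtract expectations. Since the $D^i$ are independent and $M$ is centered,
$$
\beta\sqrt v\,\|M\|\le R+D/\sqrt N .
$$
Therefore $D\le R+\beta\sqrt v\|M\|\le2R+D/\sqrt N$, which gives $D+\|M\|\lesssim R$. The reverse bound follows from (3.3). ∎

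The size of a correction is tied to relative entropy. Let $W$ and $P^i$ be the path laws of $B$ and $Y^i$. We use two known facts, applied conditionally on $B_0$ and after the time change $t\mapsto\tau_t$.

First, every correction satisfies [14, Proposition 1]
$$
\mathrm{KL}(P^i\,|\,W)\le\|a^i\|^2/(2\sigma^2).\tag{3.4}
$$
Second, every law $P\ll W$ with the same initial marginal as $W$ is the law of a weak solution of (3.1) with equality in (3.4). The correction of this solution is Föllmer's drift. If its equation has pathwise uniqueness, the solution is strong [14, Theorems 2 and 4].

## 4. Estimates of the Forecast Variance

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$
\Psi=1-\Phi,\qquad n(y)=N\Psi(y),\qquad p=k/N,\qquad z=\Psi^{-1}(p).
$$
The function $e^{y^2/2}\Psi(y)$ is decreasing, and the usual bounds on Mills' ratio give
$$
\varphi(y)/\Psi(y)\asymp1+|y|\asymp\sqrt{\log(e/\Psi(y))}\qquad(y\ge-1).\tag{4.1}
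$$
Since $x\sqrt{\log(e/x)}$ increases on $(0,1]$, we obtain
$$
N\varphi(y)\lesssim A\sqrt L\qquad\text{whenever }A\ge\max\{k,n(y)\}.\tag{4.2}
$$
For $y<-1$ or $A\ge N$, this bound is immediate.

### 4.1. Upper Estimates

In this subsection all agents use the same rule. Let $F(y)=\mathbb P(Y^1_T>y)$, which we assume lies in $(0,1)$. Set
$$
\pi(y)=\min\{\mathbb P(Q>y),\mathbb P(Q\le y)\},\qquad 
\chi(y)=\int_0^T\frac{\operatorname{Var}\mathbb P(Y^1_T>y\mid\mathcal F^1_t)}{F(y)(1-F(y))}\,dt\le T .
$$

**Lemma 4.1.** *We have $\sqrt V\le\int_{\mathbb R}\sqrt{\chi(y)\pi(y)}\,dy$.*

*Proof.* Fix $y$. Let $e_i$ be the standardized version of $\mathbf 1_{\{Y^i_T>y\}}$, and let $\chi_t\le1$ be the integrand defining $\chi(y)$. The variable $\mathbf 1_{\{Q>y\}}-\mathbb P(Q>y)$ is a linear combination of the orthonormal products $\prod_{i\in A}e_i$ with $A\neq\emptyset$.

The conditional expectations of these products are $\prod_{i\in A}\mathbb E[e_i\mid\mathcal F^i_t]$. They are orthogonal, with squared norms $\chi_t^{|A|}\le\chi_t$. Hence $\operatorname{Var}\mathbb P(Q>y\mid\mathcal F_t)\le\chi_t\pi(y)$. Now apply Minkowski's inequality to
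$$
M_t=\int\big(\mathbb P(Q>y\mid\mathcal F_t)-\mathbb P(Q>y)\big)\,dy.\qquad∎
$$

Define
$$
K(y)=n(y)-k-k\log\frac{n(y)}k,\qquad 
\pi_0(y)=\begin{cases}e^{-K(y)},&y\ge-1,\\(4\Phi(y))^{N/2},&y<-1.\end{cases}
$$
Wherever $F(y)=\Psi(y)$, we have $\pi(y)\le\pi_0(y)$. For $y\ge-1$ this is Chernoff's bound. For $y<-1$ it is a union bound, since $Q\le y$ requires at least $N/2$ states to be at most $y$.

**Lemma 4.2.** *For $y\ge0$,*
$$
\int_0^T\mathbb E\big[\mathbb P(B_T>y\mid B_t)^2\big]dt\lesssim\frac{\Psi(y)}{1+y^2}.\tag{4.3}
$$
*For $\Lambda\ge0$ and $j\in\{0,1\}$,*
$$
\int_{\{K\ge\Lambda\}}\frac{\sqrt{\pi_0(y)}}{(1+|y|)^j}\,dy\lesssim\frac{e^{-\Lambda/4}}{\sqrt k\,L^{(1+j)/2}}+e^{-cN}.\tag{4.4}
$$

*Proof.* Let $B'_T$ be a copy of $B_T$ that is conditionally independent of it given $B_t$. The integrand in (4.3) equals $\mathbb P(B_T>y,B_T'>y)$. This is at most
$$
\mathbb P(B_T+B'_T>2y)=\Psi\Big(y\sqrt{2/(1+\tau_t)}\Big)\le\Psi(y)e^{-y^2(1-\tau_t)/4}.
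$$
Integrating in $t$ gives (4.3).

In (4.4), the region $y<-1$ contributes $\mathcal O(e^{-cN})$ because $4\Phi(-1)<2/3$. On $y\ge-1$, substitute $x=\log(n(y)/k)$. Then
$$
K=k(e^x-1-x)\ge\tfrac k3\min\{x^2,|x|\}.\tag{4.5}
$$
By (4.1), $|dx/dy|\asymp1+|y|\asymp\sqrt{L-x}$. Since $L-x\ge1$, we have $L/(L-x)\le1+|x|$. This region therefore contributes at most
$$
Ce^{-\Lambda/4}L^{-(1+j)/2}\int_{\mathbb R}(1+|x|)e^{-k\min\{x^2,|x|\}/12}\,dx .
$$
The last integral is $\mathcal O(k^{-1/2})$. ∎

### 4.2. Lower Estimates

The agents may now use different rules. We say that the corrections have *budget* $H$ if $\|a^i\|^2\le2\sigma^2H/N$ for every $i$. In that case, let $P$ be one of the $P^i$ or an average of some of them. For every event $A$, (3.4), the convexity of entropy and Jensen's inequality give
$$
\frac HN\ge P(A)\log\frac{P(A)}{W(A)}-P(A)+W(A)\ge\Big(\sqrt{P(A)}-\sqrt{W(A)}\Big)^2.\tag{4.6}
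$$

**Lemma 4.3.** *Let $S$ be a sum of independent Bernoulli variables with parameters $p_i\le3/4$, and let $\mu=\mathbb ES>0$. For every integer $0\le j\le\mu$,*
$$
\mathbb P(S=j)\gtrsim(j+1)^{-1/2}\exp\big(-4(\mu-j)^2/\mu\big).
$$

*Proof.* For $j=0$, use $1-p_i\ge e^{-4p_i}$. For $j\ge1$, tilt the law by $e^{sS}$, choosing $s\le0$ so that the tilted mean is $j$. Then
$$
\mathbb P(S=j)=\tilde{\mathbb P}(S=j)\exp\big(\log\mathbb Ee^{sS}-sj\big).
$$
If a sum of independent Bernoulli variables has an integer mean, that integer is a mode [17]. The tilted variance is at most $j$, so Chebyshev's inequality gives $\tilde{\mathbb P}(S=j)\gtrsim j^{-1/2}$.

Finally, put $p_i'=jp_i/\mu$. The Gibbs variational inequality gives
$$
sj-\log\mathbb Ee^{sS}\le\sum_i\mathrm{KL}\big(\mathrm{Ber}(p_i')\,|\,\mathrm{Ber}(p_i)\big)\le\sum_{i:\,p_i>0}\frac{(p'_i-p_i)^2}{p_i(1-p_i)}\le\frac{4(\mu-j)^2}\mu.\qquad∎
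$$

The next lemma limits how tightly a given budget can concentrate the cutoff.

**Lemma 4.4.** *Suppose the corrections have budget $H\le N^{3/4}$, and let $1\le m\le N^{3/4}$. Let $S(y)$ count the agents with $Y^i_T>y$ in a fixed group of $N'\in\{N-1,N\}$ agents. There are $y_1<y_2$ with $\mathbb ES(y_1)=k+m$ and $\mathbb ES(y_2)=k$. They satisfy*
$$
y_2-y_1\gtrsim\frac{m\,e^{-H/m}}{(k+m+H)\sqrt L},\qquad \mathbb P(S(y_2)=k)\gtrsim\frac1{\sqrt k},
$$
$$
\mathbb P(S(y)=k-1)\gtrsim\frac1{\sqrt k}\exp\left(-\frac{16m^2}{k+m}\right)\qquad(y_1\le y\le y_2).
$$

*Proof.* By (3.4) the terminal laws have no atoms. Since $k+m<N'$, the two points exist.

Apply (4.6) to $\{Y_T>y_1\}$ and the average law of the group. This gives
$$
\sqrt{\Psi(y_1)}\le\sqrt{(k+m)/N'}+\sqrt{H/N}.
$$
Hence $n(y_1)\lesssim k+m+H$. Applying (4.6) to each agent then gives $\mathbb P(Y^i_T>y_1)\le\frac12+o(1)\le\frac34$. The two probability bounds follow from Lemma 4.3, because
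$$
\frac{(\mu-k+1)^2}\mu\le\frac{(m+1)^2}{k+m}\le\frac{4m^2}{k+m}\qquad\text{for }\mu\in[k,k+m].
$$

Next, put $m'=N'(\Psi(y_1)-\Psi(y_2))$. Applying (4.6) to $\{y_1<Y_T\le y_2\}$ gives $H\ge m\log(m/m')-m$. Thus $m'\ge me^{-1-H/m}$. On the other hand, (4.2) gives $m'\lesssim(k+m+H)\sqrt L\,(y_2-y_1)$. ∎

We also need to show that fluctuations of the cutoff are visible before time $T$. Define
$$
S_i(y)=\sum_{j\ne i}\mathbf 1_{\{Y^j_T>y\}},\qquad \mathcal J=\{y:|n(y)-k|\le k/20\},
$$
$$
I_i=\int_{\mathcal J}\mathbb P(S_i(y)=k-1)\,dy,\qquad \eta_i=\sup_{y\notin\mathcal J}\mathbb P(S_i(y)=k-1).
$$

**Lemma 4.5.** *There is $c_0>0$ such that corrections with budget $c_0k$ satisfy*
$$
V\gtrsim\frac1{kL}\left(\sum_{i=1}^N\Big(\frac p4I_i-C\eta_i\Big)\right)_+^2 .
$$
*If all corrections vanish, the terms $C\eta_i$ can be omitted.*

*Proof.* *(i) A Gaussian test event.* Let $A_t$ be the event that a path exceeds $z\sqrt{\tau_t}$ at time $t>0$. Then $W(A_t)=p$. We claim that, for a small $c_1\in(0,T)$,
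$$
W(B_T>z,\ A_t^c)\le p/20\qquad\text{whenever }0<T-t\le c_1/L.\tag{4.7}
$$
By (4.2), there is a constant $s>0$ with $W(z<B_T\le z+s/\sqrt L)\le p/40$. Take $c_1$ small enough that $\tau_t\ge1/4$. Given $B_T=y\ge z+s/\sqrt L$, the probability of $A_t^c$ is
$$
\Phi\left(\frac{z-\sqrt{\tau_t}\,y}{\sqrt{1-\tau_t}}\right)\le\Phi\left(|z|\sqrt{1-\tau_t}-\frac s{2\sqrt{L(1-\tau_t)}}\right).
$$
Since $|z|\lesssim\sqrt L$ and $L(1-\tau_t)\lesssim c_1$, this is at most $1/40$ for small $c_1$. This proves (4.7).

For such $t$ and $y\in\mathcal J$, it follows that
$$
W(B_T>y,\ A_t)\ge0.9p,\qquad W(B_T>y)W(A_t)\le1.05p^2\le0.55p .
$$
By (4.6), each of these three probabilities changes by $\mathcal O(\sqrt{c_0}\,p)$ when $W$ is replaced by $P^i$. Put $g_i=\mathbf 1_{A_t}(Y^i)$. For small $c_0$ we obtain
$$
\operatorname{Var}g_i\le2p,\qquad\operatorname{Cov}(\mathbf 1_{\{Y^i_T>y\}},g_i)\ge p/4\quad(y\in\mathcal J).
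$$

*(ii) Covariance with the cutoff.* We have
$$
\mathbf 1_{\{Q>y\}}=\mathbf 1_{\{S_i(y)\ge k\}}+\mathbf 1_{\{S_i(y)=k-1\}}\mathbf 1_{\{Y^i_T>y\}}.
$$
Independence gives a pivotal formula of Margulis–Russo type:
$$
\operatorname{Cov}(Q,g_i)=\int_{\mathbb R}\mathbb P(S_i(y)=k-1)\operatorname{Cov}(\mathbf 1_{\{Y^i_T>y\}},g_i)\,dy .
$$
The covariance under the integral is bounded in absolute value by $\min\{\mathbb P(Y^i_T>y),\mathbb P(Y^i_T\le y)\}$. The integral of this minimum is at most $\mathbb E|Y^i_T|\lesssim1$. Hence
$$
\operatorname{Cov}(Q,g_i)\ge pI_i/4-C\eta_i.
$$
If the corrections vanish, the integrand is nonnegative everywhere, because $\mathbb P(B_T>y\mid B_t)$ increases with $B_t$. The error term is then unnecessary.

*(iii) Conclusion.* The sum $G=\sum_ig_i$ is $\mathcal F_t$-measurable and has variance at most $2k$. By Cauchy–Schwarz, $\mathbb EM_t^2\ge\operatorname{Cov}(Q,G)^2/(2k)$. Integrate over $T-c_1/L\le t<T$. ∎

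## 5. $\epsilon$-Nash Property

### 5.1. Mean-Field Strategies

Let $z_{N,\alpha}$ be the expectation of the $\lceil\alpha N\rceil$-th smallest of $N$ independent standard normal variables. Put $\theta_N=m_0+\Gamma_0+\kappa_0\sqrt v\,z_{N,\alpha}$.

**Theorem 5.1.** *For all $N\ge N_0$, $\alpha\in(0,1)$ and $\theta\in\mathbb R$,*
$$
\epsilon(u^\theta)\asymp\frac1{k\log^2(eN/k)}+(\theta-\theta_N)^2 .
$$
*For the strategies of [1], the second term has the order of $(\mathcal X_\alpha-z_{N,\alpha})^2$.*

*Proof.* The corrections vanish, and (3.2) gives $|\Delta|=|\theta-\theta_N|/\kappa_0$. By Proposition 3.1, it suffices to show that $V\asymp1/(kL^2)$.

By (4.3) and symmetry, $\chi(y)\lesssim(1+|y|)^{-2}$. Lemma 4.1 and (4.4), with $j=1$ and $\Lambda=0$, give the upper bound. The exponential term is absorbed because $kL^2\lesssim N$.

For the lower bound, consider the interval $\{k\le n(y)\le k+\sqrt k/20\}\subset\mathcal J$. By (4.2), its length is at least $c/\sqrt{kL}$. On it, $k-1<\mathbb ES_i(y)\le k+\sqrt k$ and $\Psi(y)\le 3/4$. So Lemma 4.3 gives $\mathbb P(S_i(y)=k-1)\gtrsim k^{-1/2}$. Thus $I_i\gtrsim1/(k\sqrt L)$, and Lemma 4.5 gives $V\gtrsim1/(kL^2)$. ∎

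### 5.2. Strategies That Pin the Cutoff

**Theorem 5.2.** *For all $N\ge N_0$ and $\alpha\in(0,1)$, there is a symmetric decentralized profile with $\epsilon(u)\lesssim\rho(N,k)$. Each agent's control depends only on time, its initial state and its current state.*

*Proof.* For $k>k_*$, take $u^{\theta_N}$. Assume now that $k\le k_*$, and set $\Lambda=14\ell\le14\log N$. By Proposition 3.1, it suffices to construct identical correction rules with $\|a^i\|^2+V\lesssim\rho$.

*(i) The window.* Let $I=\{y:K(y)\le\Lambda\}$. The function $K$ is convex as a function of $n$, tends to infinity as $n\to0$, and satisfies
$$
K\ge\frac{(n-k)^2}{2\max\{n,k\}}.
$$
Hence $I$ is a compact interval $[y_-,y_+]$ containing $z$, and
$$
m:=n(y_-)-n(y_+)\lesssim\sqrt{k\Lambda}+\Lambda .
$$
In particular, $n=o(N)$ on $I$, so $y_-\ge1$.

By (4.5), $|\log(n(y)/k)|\lesssim\Lambda/\sqrt k$ on $I$. Integrating (4.1) gives $\int_Iy\,dy\lesssim\Lambda/\sqrt k$. Since $y_+\ge z\asymp\sqrt L$, we obtain
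$$
|I|\,y_+\lesssim\Lambda/\sqrt k,\qquad|I|\lesssim\Lambda/\sqrt{kL}.\tag{5.1}
$$

*(ii) The strategy.* Let $I'=[y_-,\,y_-+e^{-\Lambda/2}|I|]$, and let $\Pi_x=\mathcal N(x,1-\tau_0)$ be the law of $B_T$ given $B_0=x$. Define
$$
f(x,y)=\mathbf 1_{\{y\notin I\}}+\frac{\Pi_x(I)}{\Pi_x(I')}\mathbf 1_{\{y\in I'\}},\qquad dP=f(B_0,B_T)\,dW .
$$
Since $\int f(x,y)\Pi_x(dy)=1$, the law $P$ has the same initial marginal as $W$. At time $T$, it moves the mass of $I$ into $I'$ and leaves the rest unchanged. Its Föllmer drift is
$$
a_t=\frac{\sigma^2}{\sqrt v\,\kappa_t}\,\partial_y\log h(t,Y_0,Y_t),\qquad h(t,x,y)=\int f\big(x,y+\sqrt{1-\tau_t}\,s\big)\varphi(s)\,ds .
$$
For $t<T$, the function $h$ is smooth and positive, so pathwise uniqueness holds. Each agent can therefore realize $P$ in its own filtration, with equality in (3.4). Moreover, $Y^i$ generates $\mathcal F^i$, because $B^i$ can be recovered from it.

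*(iii) Size of the correction.* Comparing the largest and smallest values of the Gaussian density on $I$ gives
$$
\log\frac{\Pi_x(I)}{\Pi_x(I')}\le\frac\Lambda2+\frac{|I|(y_++|x|)}{1-\tau_0}.
$$
Also, $\mathbb E[\,|B_0|\mid B_T=y]\le1+|y|$. By (5.1) and (2.1),
$$
\frac{\|a^i\|^2}{2\sigma^2}=\mathrm{KL}(P\,|\,W)=\mathbb E\left[\mathbf 1_{\{B_T\in I\}}\log\frac{\Pi_{B_0}(I)}{\Pi_{B_0}(I')}\right]\lesssim\frac{m\Lambda}N\lesssim\rho .
$$

*(iv) Forecast variance.* We have $F=\Psi$ outside $I$. On $I\setminus I'$ we have $F=\Psi(y_+)$, so $\pi\le e^{-\Lambda}$ there. Thus $\int_I\sqrt\pi\le2e^{-\Lambda/2}|I|$. Together with (4.4) and (5.1), this gives
$$
\int_{\mathbb R}\sqrt{\pi(y)}\,dy\lesssim\frac{e^{-\Lambda/4}}{\sqrt{kL}}+e^{-cN}.\tag{5.2}
$$
If $k\le\sqrt N$, then $\ell\ge\frac17\log N$. Lemma 4.1 with $\chi\le T$ gives $V\lesssim e^{-7\ell}+e^{-cN}\lesssim1/N\lesssim\rho$.

Suppose instead that $\sqrt N<k\le k_*$, and let $\mathcal J'=\{k/2\le n(y)\le2k\}$. Outside $\mathcal J'$ we have $K\ge k/6>\Lambda$. Hence $I\subset\mathcal J'$, and (4.4) bounds the integral of $\sqrt{\chi\pi}$ outside $\mathcal J'$ by $Ce^{-ck}$.

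To bound $\chi$ inside $\mathcal J'$, note that for any event $A$ and any $\sigma$-field $\mathcal G$,
$$
\mathbb E_P\big[P(A\mid\mathcal G)^2\big]=\max_g\mathbb E_P[2g\mathbf 1_A-g^2],
$$
where $g$ ranges over $\mathcal G$-measurable functions with values in $[0,1]$. Replacing $P$ by $W$ changes this maximum by at most $\int|f-1|\,dW\le2m/N$. On $\mathcal J'$ we have $y\ge0$, $F(1-F)\asymp p$ and $1+y^2\asymp L$. So (4.3) gives
$$
\chi(y)\lesssim\frac1L+\frac mk\lesssim\frac1L\qquad(y\in\mathcal J').
$$
Lemma 4.1, (5.2) and (2.1) now yield
$$
V\lesssim\frac{e^{-7\ell}}{kL^2}+e^{-ck}\lesssim\frac{\sqrt k}N\lesssim\rho.\qquad∎
$$

### 5.3. Lower Bound for All Decentralized Strategies

**Theorem 5.3.** *For all $N\ge N_0$ and $\alpha\in(0,1)$, every decentralized profile satisfies $\epsilon(u)\gtrsim\rho(N,k)$.*

*Proof.* Represent $u$ with $\theta=\mathbb Eq$. By Proposition 3.1, $\epsilon(u)\gtrsim V$. Moreover, $\epsilon(u)\gtrsim H/N$ unless the corrections have budget $H$. It therefore suffices to find $H\gtrsim N\rho$ such that budget $H$ forces $V\gtrsim\rho$.

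*(i) The case $k\ge N^{1/10}$.* Let $\Lambda=1$ if $k>k_*$, and $\Lambda=\max\{1,\ell/34\}$ otherwise. Set
$$
m=\sqrt{k\Lambda},\qquad H=m\Lambda .
$$
By (2.1) and (2.2), $H\gtrsim N\rho$. Since $\Lambda\le\log N$, both $m$ and $H$ are $o(k)$ and at most $N^{3/4}$. Assume that the corrections have budget $H$.

By (4.6), the values of $\mathbb ES_i(y)$ at the endpoints of $\mathcal J$ are $k(1\pm\frac1{20}+o(1))$. Monotonicity in $y$ and Chernoff's bound give $\eta_i\le e^{-ck}$. The same endpoint values show that the interval $[y_1,y_2]$ of Lemma 4.4, applied to $S_i$, lies in $\mathcal J$.

We have $H/m=\Lambda$ and $m^2/(k+m)\le\Lambda$. Lemma 4.4 therefore gives
$$
I_i\gtrsim\frac{e^{-\Lambda}}{\sqrt{kL}}\cdot\frac{e^{-16\Lambda}}{\sqrt k}=\frac{e^{-17\Lambda}}{k\sqrt L}.
$$
Since $e^{-17\Lambda}\ge N^{-17}$ and $k\ge N^{1/10}$, the terms $C\eta_i$ in Lemma 4.5 are negligible. Hence
$$
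V\gtrsim\frac{e^{-34\Lambda}}{kL^2}.
$$
For $k>k_*$, the right-hand side has order $\rho$. For $k\le k_*$, (2.1) shows that it is at least $ce^{\ell/2}\sqrt k/N\gtrsim\rho$.

*(ii) The case $k<N^{1/10}$.* Let $s=10^{-3}$ and
$$
m=s\big(\sqrt{k\log N}+\log N\big),\qquad H=sm\log N .
$$
Here $\ell\asymp\log N$, so $H\asymp N\rho$. Considering $k\ge\log N$ and $k<\log N$ separately gives $m^2/(k+m)\le2s\log N$. Also, $(k+m+H)/m\lesssim\sqrt k\log N$.

Assume budget $H$, and apply Lemma 4.4 to all $N$ agents. It gives
$$
y_2-y_1\gtrsim\frac{N^{-s}}{\sqrt k\,(\log N)^{3/2}},\qquad\mathbb P(Q>y_2)\gtrsim\frac1{\sqrt k},\qquad\mathbb P(Q\le y_1)\gtrsim\frac{N^{-32s}}{\sqrt k}.
$$
On at least one of these two events, $|Q-\mathbb EQ|\ge(y_2-y_1)/2$. Thus
$$
\operatorname{Var}Q\ge c\,k^{-3/2}N^{-34s}(\log N)^{-3}\ge N^{-1/5}.
$$

The $k$-th largest of the $Y^i_t$ is $\mathcal F_t$-measurable and differs from $Q$ by at most $\max_i|Y^i_T-Y^i_t|$. By (3.1), Cauchy–Schwarz and the usual bound on Gaussian maxima,
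$$
\mathbb E\big(Q-\mathbb E[Q\mid\mathcal F_t]\big)^2\le C(T-t)\Big(\log N+\sum_i\|a^i\|^2\Big)\le(T-t)N^{1/10}.
$$
The last step uses $\sum_i\|a^i\|^2\le2\sigma^2H\le N^{1/20+o(1)}$.

For $T-t\le N^{-2/5}$, we conclude that $\mathbb EM_t^2\ge N^{-1/5}-N^{-3/10}$. Therefore $V\gtrsim N^{-3/5}$, whereas $\rho\le N^{-19/20+o(1)}$. ∎

**Corollary 5.4.** *For $N\ge N_0$, we have $\epsilon^*(N,\alpha)\asymp\rho(N,k)$ uniformly in $\alpha\in(0,1)$. Moreover,*
$$
\sup_{\alpha\in(0,1)}\epsilon^*(N,\alpha)\asymp(N\log N)^{-2/3},
$$
*and this order is attained at $k=\lceil k_*\rceil$.*

*Proof.* The first claim combines Theorems 5.2 and 5.3. For the second, note that
$$
\frac{\sqrt{k_*}}N=\frac1{k_*(\log N)^2}=(N\log N)^{-2/3}.
$$
We check the three ranges in (1.2). In the first, $(\log N)^2\lesssim\sqrt{k_*}$. In the second,
$$
\sqrt k\,\ell^{3/2}=\sqrt{k_*}\,e^{(1-\ell)/2}\ell^{3/2}\lesssim\sqrt{k_*}.
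$$
In the third, $kL^2\gtrsim k_*(\log N)^2$, because either $L\ge\frac14\log N$ or $k\ge N^{3/4}$. At $k=\lceil k_*\rceil$, the two sides have the same order. ∎

## 6. Discussion and Concluding Remarks

For the target-based game, $\rho(N,k)$ is the order of the best bound that can replace (1.1) for decentralized strategies. A well-tuned mean-field feedback attains this order precisely when $k\gtrsim k_*$. This follows by comparing Theorem 5.1 with (2.1) and (2.2). In the venture application, it suits an investor who funds a fixed share of the start-ups. When only a few are funded, the start-ups can come much closer to equilibrium, still without observing one another.

When $\alpha>1-1/N$, the cutoff is the maximum and no agent can exceed it. The target-based and threshold-based costs of [1] then coincide for every profile. In this winner-take-all case, the optimal error $(\log N)^2/N$ therefore applies to both formulations. We have not treated the threshold-based formulation at other quantile levels.

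The results are asymptotic, and we have not optimized the constants or $N_0$. They also use the notion of Nash error adopted in [1], in which a deviator observes all agents and gains are measured in expectation at time zero. Pinning exploits this averaging, since it departs appreciably from the mean-field feedback only on rare paths. We make no claim for it under stronger notions, such as bounds that are uniform in the initial state [18]. The lower bound applies to any notion that dominates the error used here.
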